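\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{An ETH-Tight Exponent for Approximating Large Euclidean Traveling Tournaments with Fixed Trip Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Traveling Tournament Problem (TTP-$k$), $n$ teams play a double round-robin with at most $k$ consecutive home or away games, and their total travel is to be minimized. Zhao and Xiao proved APX-hardness for fixed $k\geq3$ and left the Euclidean case open. We show, for fixed $k\geq 3$, that APX-hardness persists in Euclidean dimension $O(\log n)$ and that NP-hardness persists in every fixed dimension $d\geq2$. In $\RR^d$, the Exponential Time Hypothesis (ETH) excludes a $(1+\eps)$-approximation in time $2^{O(\eps^{-\gamma})}\cdot\poly$ for any $\gamma<(d-1)/2$, even when $n\geq\eps^{-3d}$. For such $n$ this exponent cannot be improved: we give a scheme with running time $2^{O(\eps^{-(d-1)/2}\log^2(1/\eps))}\cdot\poly$. Both bounds also hold, with no condition on $n$, for unit-demand vehicle routing with fixed capacity $k$.
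\end{abstract}

\section{Introduction}
The traveling tournament problem of Easton, Nemhauser and Trick~\cite{ENT} is the standard model of travel in sports scheduling; see~\cite{survey} for a recent overview. An even number $n\geq4$ of teams play for $2(n-1)$ days. Every team has one game on each day and visits every other team exactly once. The sum of the distances traveled is minimized under the following rules.

\medskip\noindent\textbf{Traveling Tournament Problem (TTP-$k$)}
\begin{itemize}
\item \emph{No-repeat}: The two games of a pair of teams are not on adjacent days.
\item \emph{Direct-traveling}: A team starts at home, moves straight from each venue to the next, and ends at home.
\item \emph{At-most-$k$}: No run of home games or of away games is longer than $k$.
\end{itemize}

For general metrics, TTP-2 has a polynomial-time approximation scheme (PTAS)~\cite{TW12,ZX2}. The problem is NP-hard for $k=3$~\cite{TW11} and for larger fixed $k$~\cite{Chat}. Zhao and Xiao~\cite{ZX} strengthened this to APX-hardness for every fixed $k\geq3$. They reduce from the $k$-tour cover problem ($k$-TC), that is, vehicle routing with unit demands and capacity $k$, by placing many dummy teams at the depot. They close by noting that their theorem might fail for Euclidean distances, where the existence of a PTAS was open.

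In this paper, we determine how much of their hardness survives in Euclidean space. In dimension $O(\log n)$, the problem is still APX-hard. In a fixed dimension $d\geq2$, it is NP-hard and has a PTAS, so the remaining question is the price of accuracy. Our main result is that, under ETH and for leagues with $n\geq\eps^{-3d}$ teams, the best dependence of the running time on $\eps$ is
\[
2^{(1/\eps)^{(d-1)/2\pm o(1)}}.
\]
In the plane this is about $2^{1/\sqrt{\eps}}$. Table~\ref{overview} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c}
\hline
Distances & Lower bound & $(1+\eps)$-approximation\\
\hline
General metric & APX-hard~\cite{ZX} & --\\
$\RR^{O(\log n)}$ & APX-hard & --\\
$\RR^d$, fixed $d\geq2$ & NP-hard & PTAS\\
$\RR^d$, fixed $d\geq 2$, $n\geq\eps^{-3d}$ & $2^{(1/\eps)^{(d-1)/2-o(1)}}$ under ETH & $2^{O(\eps^{-(d-1)/2}\log^2(1/\eps))}\cdot\poly$\\
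\hline
\end{tabular}
\caption{TTP-$k$ for fixed $k\geq3$. The last three rows are proved here.}
\label{overview}
\end{table}

We obtain the same exponent for $k$-TC. Approximation schemes for $k$-TC in the plane go back to Haimovich and Rinnooy Kan~\cite{HR} and were improved in~\cite{AKTT,ACL}, but we know of no earlier tight bound for fixed $k$. The closest result is that of Kisfaludi-Bak, Nederlof and W\k{e}grzycki~\cite{KNW}: under Gap-ETH, the optimal dependence for Euclidean TSP is $2^{\Theta(\eps^{-(d-1)})}$. Our exponent is half of theirs, because every tour also pays for a long journey to the depot.

Several ingredients come from earlier work. The dummy teams are from~\cite{ZX}. Routing a formula through a $d$-dimensional grid follows~\cite{BBKMZ,KNW}, and the use of short PCPs against approximation schemes follows Marx~\cite{Marx}. Tilings were encoded by edge orientations in~\cite{Hori}. Our algorithm uses the attention to the farthest points from~\cite{HR} and a patching step in the spirit of Arora~\cite{Arora}.

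\section{Preliminary}
The integers $k\geq3$ and $d\geq2$ are constants, and the $O(\cdot)$ notation may depend on them. Point sets are multisets with rational coordinates; as in~\cite{ZX}, teams may share a position. We write $|x|$ for the Euclidean norm and $\poly$ for a polynomial in the input length. A \emph{trip} is a maximal run of away games. For a set $V$ of teams, $\OPT$ is the minimum weight of a schedule, and $\Delta=\sum_{u\in V}\sum_{v\in V}|u-v|$.

\subsection{ETH and Gap Formulas}
ETH implies that 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$~\cite{IPZ}. We use Dinur's PCP of nearly linear size, together with the usual reduction to bounded occurrence.

\begin{lemma}[\cite{Dinur,PY}]\label{pcp}
There is a constant $\alpha>0$ and a polynomial-time map from 3-CNF formulas with $M$ clauses to 3-CNF formulas $\varphi$ with $N\leq M\log^{O(1)}M$ clauses and $O(1)$ occurrences per variable, with the following property. If the input is satisfiable, so is $\varphi$. Otherwise, every assignment violates at least $\alpha N$ clauses of $\varphi$.
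\end{lemma}

We call $\varphi$ a \emph{yes-formula} or a \emph{no-formula} accordingly. Under ETH, the two cannot be distinguished in time $2^{O(N^{1-\delta})}$ for any $\delta>0$.

\subsection{The Framework of the Proof}
Section~\ref{sec:tc} shows that, in fixed dimension, a large TTP-$k$ instance behaves like a single instance of $k$-TC. Section~\ref{sec:inst} turns $\varphi$ into a tiling problem in a grid of side $\ell=\Theta(N^{1/(d-1)})$, and then bends the grid around a depot at distance slightly more than $\ell$. The resulting instance has weight about $\ell^{d+1}$ and gap $\Omega(\ell^{d-1})$, so an accuracy of about $\ell^{-2}$ decides $\varphi$. Section~\ref{sec:lower} completes the lower bounds, and Section~\ref{sec:alg} gives the algorithm.

\begin{theorem}\label{lower}
Fix $k\geq3$ and $d\geq2$. Both $k$-TC and TTP-$k$ are NP-hard in $\RR^d$. Under ETH, neither has a $(1+\eps)$-approximation scheme with running time $2^{O(\eps^{-\gamma})}\cdot\poly$ for any $\gamma<(d-1)/2$. For TTP-$k$, this holds even if the scheme is only required to work when $n\geq\eps^{-C}$, for any fixed $C$.
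\end{theorem}

\begin{theorem}\label{upper}
Fix $k\geq3$ and $d\geq2$, and let $0<\eps<1/2$. In $\RR^d$, one can deterministically achieve the ratio $1+\eps$ for $k$-TC, and for TTP-$k$ with $n\geq\eps^{-3d}$, in time $2^{O(\eps^{-(d-1)/2}\log^2(1/\eps))}\cdot\poly$. In particular, TTP-$k$ in $\RR^d$ has a PTAS.
\end{theorem}

\begin{theorem}\label{high}
For every fixed $k\geq3$ there is an $\eps>0$ such that it is NP-hard to approximate TTP-$k$ within $1+\eps$ in Euclidean space of dimension $O(\log n)$.
\end{theorem}

\section{The $k$-Tour Cover Problem}\label{sec:tc}
A \emph{tour} is a sequence $T=(x_1,\dots,x_j)$ of $j\leq k$ points. It is \emph{full} if $j=k$. Its \emph{weight} and its \emph{excess} with respect to a depot $v$ are
\[
c_v(T)=|v-x_1|+\sum_{i<j}|x_i-x_{i+1}|+|x_j-v|,\qquad e_v(T)=c_v(T)-\frac2k\sum_{i\leq j}|x_i-v|.
\]

\begin{definition}[$k$-TC]
Given a point set $X$ and a depot at the origin, partition $X$ into tours of minimum total weight. We write $R(X)=\sum_{x\in X}|x|$, and $E(X)$ for the minimum total excess. Thus the optimal weight is $\frac2kR(X)+E(X)$.
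\end{definition}

Appending a copy of the depot to a tour preserves its excess, and deleting one does not increase it. Hence adding copies of the depot to $X$ does not change $E(X)$. Moving the depot, or one point of a tour, by $\delta$ changes the excess of that tour by at most $4\delta$.

\begin{lemma}\label{excess}
Every tour has $e_v(T)\geq0$. A full tour has $\diam(T)/k\leq e_v(T)\leq(k+1)\diam(T)$.
\end{lemma}
\begin{proof}
Let $v=0$ and $r=\max_i|x_i|$. The first statement follows from $c_0(T)\geq2r$. For a full tour, this also gives $e_0(T)\geq\frac2k\sum_i(r-|x_i|)$. If $a,b$ attain the diameter, then $c_0(T)\geq|a|+|a-b|+|b|$, so
\[
e_0(T)\geq|a-b|-(r-|a|)-(r-|b|)\geq\diam(T)-\tfrac k2e_0(T).
\]
For the upper bound, each of $|x_1|$ and $|x_k|$ exceeds the average norm by at most $\diam(T)$, and there are $k-1$ other edges.
\end{proof}

Any $m$ points in a cube of side $s$ lie on a path of length $O(sm^{1-1/d})$, which can be found in polynomial time~\cite{Few}. Cutting this path gives the next lemma.

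\begin{lemma}\label{group}
Any $m$ points in a cube of side $s$ can be split in polynomial time into full tours of total diameter $O(sm^{1-1/d})$ and fewer than $k$ remaining points.
\end{lemma}

\subsection{The construction of the schedule}
We need a schedule in which almost all trips follow one common set of tours. We adapt the super-team construction of~\cite{ZX}, whose normal super-games originate in~\cite{HK}, to all large even $n$. The constants in the next lemma do not depend on the dimension.

\begin{lemma}\label{schedule}
For every large even $n$ there is an $r=O(\sqrt n)$ with $k\mid n-r$ and the following property. Given $n$ teams $V$, a set $Z$ of $r$ of them, and a partition $\mathcal P$ of $V\setminus Z$ into full tours, one can construct in polynomial time a feasible schedule of weight at most
\[
\sum_{v\in V}\sum_{T\in\mathcal P}c_v(T)+O(\sqrt n)\,R(V)+O(n)\,R(Z).
\]
\end{lemma}
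\begin{proof}
Let $L$ be the largest odd integer not exceeding $\sqrt{n/(4k)}$. Let $g$ be the largest multiple of $2k$ with $Lg\leq n-4$, and put $r=n-Lg$. Then $r$ is even and $4\leq r\leq g=\Theta(\sqrt n)$. Pack the tours into $L$ super-teams of $g$ teams each. They play a single round-robin in $L$ blocks of $2g$ days, in which each super-team has one bye. A last block has $2(r-1)$ days. Call a block \emph{safe} if every team changes between home and away after its first day and before its last day.

\textbf{Normal super-games.} Denote the $a$th team of the $i$th tour of the two super-teams by $x_{i,a}$ and $y_{i,a}$, where $0\leq i<g/k$ and $0\leq a<k$. Team $x_{i,a}$ visits $y_{j,b}$ on day $2k(i+j)+a+b$, and the return game is $3k$ days later, both modulo $2g$. Every team plays once a day and cyclically alternates $k$ away games with $k$ home games. Each such away run follows a tour.

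Now reorder the first $2k$ days as $0,k,1,k+1,\dots,k-1,2k-1$, and the last $2k$ days in the same way. These windows consist of pairs of days on which each team is once at home and once away. So the block is safe, and runs inside a window have length at most 2. Any other run is part of an original run. Two games of a pair were at least $3k$ days apart and each day moves by less than $k$, so there is no repeat.

\textbf{The remaining games.} Given edge-disjoint perfect matchings $F_1,\dots,F_t$ with $t\geq2$, we can play both games of all their edges as follows. Orient the cycles of $F_1\cup F_2$ cyclically, from visitor to host. Play $F_1,F_2$, then $F_1,F_2$ with reversed venues, and continue with $F_3,F_4$. If $t$ is odd, put the two copies of $F_t$ on the first and the last day. There is no repeat, runs have length at most 2, and the block is safe if $t$ is even.

Since $r\leq g$, the graph $K_{g+r}$ has a one-factorization in which $r-1$ factors restrict to a one-factorization of a given $K_r$~\cite{Cruse}. Apply this to $U\cup Z$ for each super-team $U$. The other $g$ factors are played during the bye of $U$. In the last block, each super-team and $Z$ play their remaining $r-1$ internal matchings.

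The first $L$ blocks are safe, so a run that crosses a block boundary has length at most $3\leq k$. Each pair of teams meets in only one block. Hence the schedule is feasible.

\textbf{The weight.} Trips that follow a tour of $\mathcal P$ cost at most the double sum in the lemma. A team outside $Z$ takes part, as host or visitor, in at most $6kL+2g+2r=O(\sqrt n)$ games belonging to other trips. A team in $Z$ takes part in fewer than $2n$. By the triangle inequality, these trips cost at most $2|u|+2|v|$ per game between $u$ and $v$.
\end{proof}

\subsection{The quality of the schedule}
\begin{lemma}\label{equiv}
Let $V\subset\RR^d$ be a set of $n$ teams, with $n$ large. Put $R=R(V)$ and $\theta=n^{-1/(2d)}$. Then
\[
\OPT=\tfrac2k\Delta+nE(V)\pm O(\theta nR).
\]
Moreover, a solution of $k$-TC on $V$ with excess $E'$ can be turned in polynomial time into a schedule of weight at most $\frac2k\Delta+nE'+O(\theta nR)$.
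\end{lemma}
\begin{proof}
Call a team \emph{far} if its norm exceeds $R/(\theta n)$. At most $\theta n$ teams are far. By Lemma~\ref{group}, any set of other teams can be split into full tours of total diameter $O(\theta R)$ and at most one shorter tour, whose excess with respect to the origin is also $O(\theta R)$.

Consider a team $v$ in an optimal schedule. Its trips and the tour $(v)$ partition $V$. Its travel is $\frac2k\sum_u|u-v|+E_v$, where $E_v$ is the total excess of these tours with respect to $v$. Keep the tours that contain a far team, regroup the rest, and move the depot to the origin. Lemma~\ref{excess} gives $E(V)\leq E_v+4\theta n|v|+O(\theta R)$. Summing over $v$ proves the lower bound.

Conversely, take a solution with excess $E'$ and keep the tours that contain a far team. They use at most $k\theta n$ teams, while at least $n/2$ teams have norm at most $2R/n$. Use unused teams of the latter kind to fill the kept tours and to form $Z$. Filling adds $O(\theta R)$ to the excess, and $R(Z)=O(R/\sqrt n)$. Regroup all remaining teams into full tours. For every $v$, the resulting partition $\mathcal P$ satisfies
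\[
\sum_{T\in\mathcal P}e_v(T)\leq E'+4\theta n|v|+O(\theta R).
\]
Sum over $v$ and apply Lemma~\ref{schedule}.
\end{proof}

\section{The Construction of the Instance}\label{sec:inst}
The last coordinate of a point of $\ZZ^d$ is its \emph{level}. Levels will become spheres around the depot. Radial and tangential steps contribute differently to the excess, and the following definition reflects this.

\begin{definition}
A \emph{board} is a finite set $S\subset\ZZ^d$ of \emph{sites} with multiplicities $\mu(x)\in\{1,\dots,k-1\}$. A \emph{tile} is a sequence of distinct sites of total multiplicity $k$, which consists of a path of unit steps within one level and possibly a \emph{foot} at either end or at both. A foot is a site of multiplicity 1 that lies one unit directly below that end of the path. The \emph{defect} of the board is the minimum number of sites left uncovered by a set of disjoint tiles.
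\end{definition}

\subsection{From formulas to boards}
\begin{lemma}\label{board}
Given $\varphi$ as in Lemma~\ref{pcp}, one can construct in polynomial time a board in $[0,\ell]^d$, where $\ell=\Theta(N^{1/(d-1)})$, whose defect is $0$ for a yes-formula and $\Omega(N)$ for a no-formula.
\end{lemma}
\begin{proof}
\textbf{Strands.} Call a point \emph{light} if its coordinate sum is even, and \emph{heavy} otherwise. An \emph{ordinary} site has multiplicity 1 if it is light, and $k-1\geq2$ if it is heavy. Let $W$ be the graph on $\ZZ^d$ formed by all unit edges within levels and by the vertical unit edges whose lower end is light. For $d=2$ this is the hexagonal lattice. The tiles made of ordinary sites are exactly the edges of $W$ between them.

Orient such an edge from light to heavy if it is a chosen tile, and from heavy to light otherwise. A light site is covered exactly once by these edges if and only if it has out-degree 1. For a heavy site the condition is in-degree 1. Thus a path of sites of degree 2, which we call a \emph{strand}, must be directed consistently. A light site of degree 1 is a source, and a heavy one is a sink.

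\textbf{Mixers.} A \emph{mixer} is a subdivided 4-cycle whose four corners are alternately light and heavy, with one further strand at each corner. Without the subdivision, the corners that are not covered from outside can be matched if and only if equally many of them are light and heavy. This says that exactly two of the four outer strands point inward. Subdivision does not change the condition.

\textbf{Locks.} A \emph{lock} consists of seven sites in a plane parallel to the first and the last axis. Their positions and multiplicities are
\[
\begin{array}{ccccc}z_1&u&v&u'&z_4\\&z_2&&z_3&\end{array}
\qquad\qquad
\begin{array}{ccccc}1&k-2&2&k-2&1\\&1&&1&\end{array}
\]
The $z_i$ are ordinary light sites. Strands leave $z_1,z_2$ to the left and $z_3,z_4$ to the right; those of $z_2,z_3$ turn downward after one step. No further site is adjacent to $u$, $v$ or $u'$.

A tile containing $v$ is $(u,v)$ or $(v,u')$. A tile containing $u$ but not $v$ contains $z_1$ or $z_2$, and then has no room for an ordinary heavy site. So it is $(z_1,u,z_2)$. The same holds for $u'$. Therefore the lock covers either $z_1,z_2$ or $z_3,z_4$ internally: the two left strands point inward and the two right strands outward, or conversely. We view a lock as two strands that run side by side and are forced to have the same direction.

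\textbf{Variables.} A \emph{wheel} is a closed strand that passes only through locks. Each variable is a wheel, and clockwise means true. Two wheels that touch from outside in a lock turn in opposite senses. So a chain of one or two elongated wheels delivers the value of a variable, or its negation, to another strand.

\textbf{Clauses.} For a clause $a\vee b\vee c$, take three concentric tracks and divide them into three sectors by three junctions. (Shorter clauses repeat a literal.) A junction consists of three successive mixers, on tracks $(1,2)$, $(2,3)$ and $(1,2)$. A mixer preserves the number of clockwise tracks, and can either keep or exchange the directions of its two tracks. The three mixers can therefore realize every permutation. So the junctions impose exactly one condition: the number $t$ of clockwise tracks is the same in all sectors.

Lock the outer track of each sector to a chain of wheels, so that it is clockwise if and only if $\neg a$, $b$ and $c$ is true, respectively. In the first sector the other two tracks are free. In the second, the innermost track is cut and forced counterclockwise by a source and a sink. In the third, the two inner tracks share a lock. The possible values of $t$ are as follows.
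\[
\begin{array}{c|ccc}
&a&b&c\\\hline
\text{false}&\{1,2,3\}&\{0,1\}&\{0,2\}\\
\text{true}&\{0,1,2\}&\{1,2\}&\{1,3\}
\end{array}
\]
If all three literals are false, there is no common value. Otherwise take $t=1$ if $c$ is true, $t=2$ if $c$ is false and $b$ is true, and $t=0$ if only $a$ is true. Hence the gadgets simulate any 3-CNF formula. A plane drawing of its incidence graph gives a plane drawing of the gadgets.

\textbf{The layout.} Let $q=\lceil(3N)^{1/(d-1)}\rceil$. Take $O(q)$ layers, each an array $[q]^{d-1}$ of cubic cells. Put the variables in distinct cells of the first layer and the clauses in distinct cells of the last. The incidence graph is a union of $O(1)$ matchings; extend each to a permutation of $[q]^{d-1}$.

By the standard routing argument based on K\H{o}nig's edge-coloring theorem~\cite{Benes}, such a permutation is a product of $2d-3$ permutations that each change only one fixed coordinate. We realize each factor in $q$ layers. A wire whose changing coordinate equals $i$ rises to the $i$th of these layers, moves sideways to its new position, and rises again. In total, every cell is visited by wires $O(1)$ times.

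Let the wires cross each facet at distinct ports from a fixed finite set. Give each used port a new variable, and enforce equality along the wires by clauses inside the cells. If $d=2$, also replace the $O(1)$ crossings in each cell by Lichtenstein's crossover~\cite{Licht}. This is a 3-CNF formula, drawn in a disc without crossings, whose only effect on its boundary variables $a,b,a',b'$ (in cyclic order) is to impose $a=a'$ and $b=b'$. Then replace all variables and clauses by gadgets, with the wheel of a port lying in the two cells that share it.

There are finitely many types of cells, and each is drawn without crossings. Enlarge the cells by a large even constant. Place the locks, corners, sources and sinks far apart at points of the required colors, and follow the curves between them by well-separated induced paths of $W$. This is possible because each point has three $W$-edges in the plane of the first and last axis, and adjacent points of $\ZZ^d$ have distance at most 3 in $W$. We obtain a board of side $\ell=\Theta(q)$.

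\textbf{The gap.} A satisfying assignment gives a valid orientation, and hence a tiling. Conversely, take any set of disjoint tiles. Call a cell \emph{bad} if it or an adjacent cell contains an uncovered site. The wheels of every other cell have well-defined values that satisfy the formula of that cell. Read the original variables from their wheels, arbitrarily in bad cells. A clause of $\varphi$ is then satisfied unless one of its wires meets a bad cell. Each uncovered site thus accounts for $O(1)$ violated clauses, and a no-formula has defect $\Omega(N)$.
\end{proof}

\subsection{From boards to point sets}
The board may have $\Theta(\ell^d)$ sites, while the gap is only $\Omega(\ell^{d-1})$. We can therefore afford an error of only $o(1/\ell)$ per site. A very distant depot would achieve this but would weaken the exponent. Instead, we use coordinates on the sphere in which every coordinate line has unit speed to high order.

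\begin{lemma}\label{chart}
For each integer $p\geq2$ there is a polynomial map $P(y)=y+O(|y|^3)$ of $\RR^{d-1}$, with rational coefficients, such that $\psi=(P,\sqrt{1-|P|^2})$ satisfies $|\partial_i\psi(y)|=1+O(|y|^p)$ near $0$ for all $i$.
\end{lemma}
\begin{proof}
We have $|\partial_i\psi|^2=|\partial_iP|^2+(P\cdot\partial_iP)^2/(1-|P|^2)$. For $p=2$, take $P(y)=y$. Suppose that $|\partial_i\psi|^2=1+f_i(y)+O(|y|^{p+1})$ with $f_i$ homogeneous of degree $p$. For every $i$, subtract $\frac12\int_0^{y_i}f_i\,dy_i$ from $P_i$. This changes $|\partial_iP|^2$ by $-f_i+O(|y|^{p+1})$, and it changes the second summand by $O(|y|^{p+2})$. The new map therefore works for $p+1$.
\end{proof}

\begin{lemma}\label{embed}
Fix $p\geq2$. Given a board $S\subseteq[0,\ell]^d$ with $\ell$ large, one can compute in time polynomial in $\ell$ a point set $X\subset\RR^d$ with $R(X)=O(\ell^{d+1+2/p})$ and a number $A$, such that:
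\begin{enumerate}
\item if the defect is $0$, then $E(X)\leq A+o(\ell^{d-1})$;
\item if the defect is $f$, then $E(X)\geq A+\Omega(f)-o(\ell^{d-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho=\lceil\ell^{1+2/p}\rceil$ and $\eta=1/\rho+(\ell/\rho)^p=o(1/\ell)$. Define
\[
\lambda(x)=\exp\Big(\frac{kx_d}{2\rho}\Big),\qquad \Phi(x)=\rho\,\lambda(x)\,\psi\Big(\frac{x_1}\rho,\dots,\frac{x_{d-1}}\rho\Big).
\]
The set $X$ has $\mu(x)$ points at $\Phi(x)$ for each site $x$. Put $A=\sum_{x\in S}\lambda(x)(1-\mu(x)/k)$.

On $[0,\ell]^d$ we have $1\leq\lambda\leq1+o(1)$, and the Jacobian of $\Phi$ tends uniformly to $\mathrm{diag}(1,\dots,1,k/2)$. So distances in $X$ are within a factor $1+o(1)$ of those in the \emph{flat model}, where a site $x$ lies at $(x_1,\dots,x_{d-1},kx_d/2)$. Also $R(X)=O(\ell^d\rho)$.

For a tour $T$, let $\sigma(T)$ be the set of sites it uses, and let $n_x(T)$ be its number of points at $x$. Put
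\[
\kappa(T)=\sum_{x\in\sigma(T)}\lambda(x)\big(1-n_x(T)/k\big).
\]
Call $T$ \emph{regular} if it is full and has the following shape. It follows a path of unit steps in one level, taking its points at each site consecutively. In addition, it may begin or end with a single point one unit directly below that end of the path, and if it does both, these two points are at distinct sites.

\begin{claim}\label{local}
A regular tour has $e_0(T)=\kappa(T)\pm O(\eta)$. Every other tour has $e_0(T)\geq\kappa(T)+\Omega(1)$.
\end{claim}
\begin{proof}
Let $T$ be regular, and let $\lambda$ be the value on its top level. By Lemma~\ref{chart}, each step of its path has length $\lambda\pm O(\eta)$. A lower end point lies on the segment from the depot to the path. It adds nothing to the weight, and contributes $\frac2k\rho\lambda(1-e^{-k/(2\rho)})=\lambda\pm O(\eta)$ to the excess. So both $e_0(T)$ and $\kappa(T)$ equal $\lambda(|\sigma(T)|-1)\pm O(\eta)$.

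We always have $\kappa(T)\leq2k$. A tour that is not full has excess at least $2\rho/k$. By Lemma~\ref{excess}, a full tour of diameter at least $3k^2$ has excess at least $3k$. The remaining tours have finitely many shapes in $\ZZ^d$ up to translation. For them, $\kappa(T)=|\sigma(T)|-1+o(1)$ and $e_0(T)=e^*+o(1)$, where
\[
e^*=\big[\Lambda-(h-h_1)-(h-h_k)\big]+\frac2k\sum_{i=1}^k(h-h_i).
\]
Here $\Lambda$ is the length of the sequence $T$ in the flat model, $h_i$ is the last flat coordinate of its $i$th point, and $h=\max_ih_i$. By finiteness, it suffices to show that $e^*\geq|\sigma(T)|-1$, with equality only for regular tours.

The second summand of $e^*$ is at least the number of sites of $T$ below its top level. Equality requires each of them to supply one point and to be exactly one level down. For the bracket, split $T$ at its first and last points on the top level. The initial part has length at least $h-h_1$, and the final part at least $h-h_k$. Equality requires them to be vertical. Distinct sites are at distance at least 1, so the middle part has length at least the number of top sites minus 1. Equality requires it to follow a path of unit steps through the top sites. Adding these bounds gives $e^*\geq|\sigma(T)|-1$, and the equality conditions together say that $T$ is regular.
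\end{proof}

Consider any solution, and let $t_x\geq1$ be the number of its tours that use the site $x$. Then
\begin{equation}\label{credit}
\sum_T\kappa(T)=A+\sum_{x\in S}\lambda(x)(t_x-1).
\end{equation}
There are $O(\ell^d)$ tours, so the errors in Claim~\ref{local} add up to $o(\ell^{d-1})$. A tiling gives regular tours with all $t_x=1$, which proves the first statement.

For the second, suppose that $j$ tours are not regular. At most $2\sum_x(t_x-1)$ tours use a site with $t_x>1$. All other regular tours form disjoint tiles. Hence $f\leq k\big(j+2\sum_x(t_x-1)\big)$, and the statement follows from Claim~\ref{local} and~\eqref{credit}.

Finally, round $A$ and all coordinates to multiples of $\ell^{-2}$. This changes $E(X)$ by $O(\ell^{d-2})$.
\end{proof}

\section{The Lower Bounds}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{lower}]
Given $\gamma<(d-1)/2$, fix $p$ with $\gamma(2+2/p)<d-1$. Apply Lemmas~\ref{board} and~\ref{embed} to $\varphi$. For some constant $\beta>0$, an estimate of $E(X)$ within $\beta\ell^{d-1}$ distinguishes yes-formulas from no-formulas. Take a rational $\eps=\Theta(\ell^{-2-2/p})$ with a sufficiently small constant. Then $\eps R(X)$ is an arbitrarily small multiple of $\ell^{d-1}$. The optimum of $k$-TC is at most $2R(X)$, so a $(1+\eps)$-approximation gives such an estimate.

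For TTP-$k$, we may assume $C\geq2d$. Add dummy teams at the origin until the number $n$ of teams is even and at least $\eps^{-C}$. Then $n$ is polynomial in $N$, the values $E$ and $R$ are unchanged, and $\theta\leq\eps$. Moreover, $\OPT\leq2\Delta\leq4nR(X)$. If a $(1+\eps)$-approximate schedule has weight $w$, Lemma~\ref{equiv} gives
\[
\frac1n\Big(w-\frac2k\Delta\Big)=E(X)\pm O(\eps R(X)),
\]
which is again a sufficient estimate.

Both reductions take polynomial time, so both problems are NP-hard. A scheme as in the theorem would decide $\varphi$ in time $2^{O(N^{\gamma(2+2/p)/(d-1)})}N^{O(1)}$, contrary to ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{high}]
In high dimension no layout is needed, as in Trevisan's proof for TSP~\cite{Trev}. Build the gadgets of Lemma~\ref{board} for $\varphi$ as an abstract simple graph $G$, with strands of bounded length whose sites alternate between light and heavy. It has $\Theta(N)$ sites and maximum degree 3. Let the tiles be the paths of $G$ of total multiplicity $k$. The analysis of the gadgets is unchanged, so the defect is $0$ or $\Omega(N)$.

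Map each site to the $0/1$ vector of its incident edges, padded by private coordinates to have three ones. All norms are $\sqrt3$. Adjacent sites have distance 2, and other pairs have distance $\sqrt6$. Let $X$ contain these vectors with their multiplicities, and define $A$ and $\kappa$ as before with $\lambda\equiv2$. A tour with $j$ points and sequence length $\Lambda$ has
\[
e_0(T)-\kappa(T)=\big[\Lambda-2(|\sigma(T)|-1)\big]+(2\sqrt3-2)(1-j/k).
\]
This is $0$ if $T$ is full and follows a path of $G$, and $\Omega(1)$ otherwise. The count after~\eqref{credit} gives $E(X)=A$ for a yes-formula and $E(X)\geq A+\Omega(N)$ for a no-formula.

Let $m=\Theta(N)$ be the number of points, and let $\tau=\frac2kR(X)+E(X)=\Theta(N)$. Following~\cite{ZX}, add dummy teams at the origin, here up to $n=2m^2$ teams. Each dummy travels at least $\tau$, and each $v\in X$ travels at least $\frac2k(n-m)|v|$. Conversely, use dummies to fill the optimal tours, to form $Z$, and to form the remaining full tours. Then $\sum_Tc_v(T)\leq\tau+\frac{2n}k|v|$ for all $v$. By Lemma~\ref{schedule},
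\[
\OPT=(1\pm o(1))\,n\big(\tau+\tfrac2kR(X)\big),
\]
so the two cases differ by a constant factor. A deterministic Johnson--Lindenstrauss map~\cite{EIO} with sufficiently small constant distortion reduces the dimension to $O(\log n)$ and keeps a constant gap.
\end{proof}

\section{The Matching Algorithm}\label{sec:alg}
We now show that the exponent in Theorem~\ref{lower} cannot be raised. Let $X$ be an instance of $k$-TC, and put $R=R(X)$. We look for a solution of excess $E(X)+O(\eps R)$.

\begin{lemma}\label{kernel}
One can find in polynomial time a set $X'\subseteq X$ of $O(\eps^{-d-1})$ points with $E(X')\leq E(X)+O(\eps R)$, and a solution for $X\setminus X'$ of excess $O(\eps R)$.
\end{lemma}
\begin{proof}
Rank the points by decreasing norm, so that the $i$th has norm at most $R/i$. Let $t=\lceil\eps^{-d}\rceil$. By Lemmas~\ref{excess} and~\ref{group}, any set of points with ranks in $(2^jt,2^{j+1}t]$ has a solution of excess $O(R(2^jt)^{-1/d})$. Summing over $j\geq0$, any set of points of rank greater than $t$ has a solution of excess $O(\eps R)$.

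Let $X'$ consist of the points of rank at most $\lceil t/\eps\rceil$. From an optimal solution for $X$, keep the tours that contain one of the first $t$ points, and delete from them all points outside $X'$. This raises the excess by at most $kt\cdot\frac2k\cdot\frac{\eps R}t=2\eps R$. The rest of $X'$ is covered as in the first paragraph.
\end{proof}

Add $(k-1)|X'|$ copies of the depot to $X'$, giving $m=O(\eps^{-d-1})$ points. We may now require all tours to be full. For a subset $Y$ of size divisible by $k$, let $F(Y)$ be the minimum excess of a partition into full tours. Put $D=\max\{16,\lceil\eps^{-1/2}\rceil\}$. The exponent comes from the next lemma, in which $O(D^{d-1})$ crossing tours leave an error of order only $1/D^2$.

\begin{lemma}\label{cut}
Let $s>0$ be the length of a longest side of the bounding box of $Y$, and let $y$ be the number of points of $Y$ of norm at least $s/16$. There is a hyperplane orthogonal to this side through its middle half, and a set $\mathcal C$ of $O(D^{d-1})$ disjoint full tours, with the following property. The remaining points on the two sides form sets $Y_1,Y_2$ of sizes divisible by $k$, and
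\[
\sum_{T\in\mathcal C}e_0(T)+F(Y_1)+F(Y_2)\leq F(Y)+O(sy/D^2).
\]
\end{lemma}
\begin{proof}
Take an optimal partition of $Y$. Any $j$ of its tours have total diameter $O(sj^{1-1/d})$, since otherwise Lemmas~\ref{excess} and~\ref{group} would improve it. Call a tour \emph{long} if its diameter exceeds $s/D$, and \emph{short} otherwise. If $j$ tours are long, then $js/D=O(sj^{1-1/d})$. Hence $j=O(D^d)$, and the long tours have total diameter $O(sD^{d-1})$.

Choose the coordinate of the hyperplane uniformly from the middle half of the side, excluding the interval $(-s/8,s/8)$. This set has measure at least $s/4$, so a tour $T$ is cut with probability at most $4\diam(T)/s$. A short tour can be cut only if all its points have norm at least $s/16$. There are at most $y$ such tours, of total diameter $O(sy^{1-1/d})$. By Markov's inequality, some hyperplane avoids all points and cuts $O(D^{d-1})$ long tours and $O(y^{1-1/d})$ short tours.

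\textbf{Case 1: $y\leq D^d$.} Let $\mathcal C$ consist of all cut tours. There is no error.

\textbf{Case 2: $y>D^d$.} Divide the section of the box by the hyperplane into $D^{d-1}$ pieces of side at most $s/D$. Assign each cut short tour to a piece that meets its convex hull. The points assigned to a piece have diameter $O(s/D)$. List those on one side of the hyperplane first, and split the list into full tours. At most one new tour per piece is cut. Let $\mathcal C$ consist of these cut tours and the cut long tours. By Lemma~\ref{excess}, the excess has grown by $O(y^{1-1/d}s/D)=O(sy/D^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Apply Lemma~\ref{kernel} and process the $m$ points recursively. If the current set $Y$ has $s\leq\eps R/m$, partition it arbitrarily. Otherwise try all of the $m^{O(D^{d-1})}$ combinatorially distinct choices of a hyperplane and a set $\mathcal C$ as in Lemma~\ref{cut}. Recurse on $Y_1$ and $Y_2$, and keep the best result. It is enough to evaluate the excess of each tour to precision $\eps R/m$.

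Initially $s\leq2R$, and $s$ drops to at most $3s/4$ within every $d$ steps. The depth is therefore $O(\log(1/\eps))$, and the running time is $2^{O(D^{d-1}\log^2(1/\eps))}\cdot\poly$.

To bound the error, follow the choices given by Lemma~\ref{cut}. A point $x$ is charged $O(s/D^2)$ at each step that contains it and has $s\leq16|x|$. These charges form a geometric series with sum $O(\eps|x|)$. By Lemma~\ref{excess}, the arbitrary partitions add $O(\eps R)$ in total. So we obtain excess $E(X)+O(\eps R)$. The optimum is at least $2R/k$, and the result for $k$-TC follows after rescaling $\eps$.

For TTP-$k$, move the origin to a team that minimizes $R(V)$. Then $nR(V)\leq\Delta\leq\frac k2\OPT$, where the last inequality holds because excess is nonnegative. Lemma~\ref{equiv} now gives the ratio $1+\eps/2+O(n^{-1/(2d)})$. If $n\geq\eps^{-3d}$, the last term is $O(\eps n^{-1/(6d)})$. This is at most $\eps/2$ unless $n$ is bounded by a constant, in which case we search exhaustively. Searching exhaustively for all $n<\eps^{-3d}$ as well gives a PTAS.
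\end{proof}

\section{Conclusion}
For fixed $k\geq3$, the APX-hardness of TTP-$k$ extends to Euclidean space of logarithmic dimension but, unless P${}={}$NP, not to any fixed dimension. In $\RR^d$ with $d\geq2$, it is replaced by an ETH lower bound with exponent $(d-1)/2$, which is optimal for $k$-TC and for leagues with $n\geq\eps^{-3d}$. We do not know the best running time for smaller leagues, where one common set of tours may not be accurate enough for all teams. Our hardness proofs also do not cover $k=2$ or teams on a line.

\end{document}
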